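# A Short Stability Proof for Distributed Model Predictive Control of Vehicle Platoons under Unidirectional Topologies

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper gives a short proof of the stability theorem of Zheng, Li, Li, Borrelli and Hedrick for distributed model predictive control (DMPC) of a heterogeneous platoon with a unidirectional topology and a constant-speed leader. Each follower is assigned a storage function that depends on its own plan alone. One inequality for this function, applied from the front of the platoon to the rear, shows that the tracking errors are summable. As in the original analysis, the equilibrium input must be admissible and the first steps feasible. We also require every follower to penalize its position error. The original proof uses this tacitly, and a counterexample shows that it cannot be dropped. The new proof covers the original weight condition, whose published proof has a known gap, and also arbitrary positive definite self-deviation weights. Lyapunov stability from the initial time is proved when the horizon has at least three steps and the equilibrium inputs lie strictly within their bounds.

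*Index Terms*— Vehicle platoon, distributed control, model predictive control, cascade system, asymptotic stability

## I. INTRODUCTION

A platoon controller has to bring a string of vehicles to a common speed and a prescribed spacing using local information. Distributed model predictive control (DMPC) suits this task because each vehicle can account for its own nonlinear dynamics and input limits. The difficulty in proving stability is that a vehicle optimizes against plans that its neighbors are revising at the same moment.

Dunbar and Caveney [1] handled this difficulty by penalizing revisions. Zheng, Li, Li, Borrelli and Hedrick [2] extended the approach to all unidirectional topologies and to followers that do not know the set point. Their main result [2, Theorem 5] asserts asymptotic stability when

$$F_i\ge\sum_{j\in\mathbb O_i}G_j\quad\text{for every follower } i. \tag{1}$$

Here $F_i$ weights the revisions of vehicle $i$, $G_j$ weights the deviation of vehicle $j$ from its neighbors, and $\mathbb O_i$ is the set of vehicles that listen to $i$. The proof has four stages. It treats the terminal states through a nilpotent Kronecker product, bounds the change of each optimal cost, adds these bounds and regroups them by sender, and finally balances each sender against all its listeners.

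Shaham and Padır [3, Remark 3] observed that the last stage can fail when a vehicle has two listeners, since the norms in the cost are not squared. They carried out the same four stages for a linear model with scalar weights, also allowing links from the rear. Theirs is the most concise earlier proof known to us. Bian *et al.* [4] also summed the optimal costs, for a related scheme with linear agents, under the stronger condition $F_i\ge|\mathbb O_i|\sum_{j\in\mathbb O_i}G_j$. Neither result covers (1) in general.

This paper treats the vehicles one at a time, and its contribution is twofold.

1. Convergence is derived from a single one-vehicle inequality. The proof uses no graph matrices, no Lyapunov function for the whole platoon, and no balance between senders and listeners.
2. The argument is valid under (1) as stated. It also shows that the size of $F_i$ does not matter, since any positive definite $F_i$ will do.

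We keep the standing hypotheses of [2], including initial feasibility, and make explicit that each follower must penalize its position error. Without this the statement in [2] is false (Section V). We also prove Lyapunov stability through the start-up phase, which [2] does not analyze, for horizons of at least three steps and interior equilibrium inputs.

The tools are familiar. Comparison with the shifted previous plan is standard in MPC [5], and treating a triangular interconnection one subsystem at a time is classical [6]. Weights that grow along the horizon were used in the MPC cost by Alamir [7], and resemble those in Lyapunov–Krasovskii functionals [8]. Here they appear only in the analysis, and the controller is unchanged.

Sections II and III recall the model and controller of [2]. Section IV contains the proof, Section V gives two examples, and Section VI concludes.

*Notation:* We write $\mathcal N=\{1,\dots,N\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the cardinality of a set. Symmetric matrices are compared in the semidefinite order. For $M\ge0$, $\|z\|_M=(z^TMz)^{1/2}$ is a seminorm. The sum $\sum_k$ always runs over $k=0,\dots,N_p-1$, where $N_p$ is the horizon.

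## II. PLATOON MODEL AND CONTROL OBJECTIVE

### A. Vehicle dynamics

The leader has index $0$ and moves at the constant speed $v_0$. Follower $i\in\mathcal N$ has state $x_i=[s_i,v_i,T_i]^T$ (position, speed and torque) and output $y_i=[s_i,v_i]^T$. Its input $u_i$ lies in a compact interval $\mathcal U_i$, and

$$\begin{aligned}
s_i(t+1)&=s_i(t)+v_i(t)\Delta t,\\
v_i(t+1)&=v_i(t)+b_i\big(T_i(t)-h_i(v_i(t))\big),\\
T_i(t+1)&=T_i(t)+\tfrac{\Delta t}{\tau_i}\big(u_i(t)-T_i(t)\big).
\end{aligned}\tag{2}$$

Here $\Delta t>0$ is the sampling period, $\tau_i>0$ is the powertrain lag, and $b_i>0$ collects the remaining physical constants. The quadratic polynomial $h_i(v)$ is the torque that balances drag and rolling resistance. If $T_i=u_i=h_i(v_i)$, then speed and torque stay constant. We call this *cruising*.

The positions determine the whole trajectory, because (2) is equivalent to

$$\begin{aligned}
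v_i(t)&=\big(s_i(t+1)-s_i(t)\big)/\Delta t,\\
T_i(t)&=h_i(v_i(t))+\big(v_i(t+1)-v_i(t)\big)/b_i,\\
u_i(t)&=T_i(t)+\tau_i\big(T_i(t+1)-T_i(t)\big)/\Delta t .
\end{aligned}\tag{3}$$

### B. Control objective

For a spacing $d_0$, the desired state is $x_{\mathrm{des},i}(t)=[s_0(t)-id_0,\ v_0,\ h_i(v_0)]^T$, with output $y_{\mathrm{des},i}(t)$. The objective is

$$e_i(t):=y_i(t)-y_{\mathrm{des},i}(t)\to0\quad\text{as }t\to\infty,\qquad i\in\mathcal N. \tag{4}$$

### C. Communication topology

Let $\mathbb I_i$ be the set of vehicles from which follower $i$ receives information. Put $\mathbb N_i=\mathbb I_i\setminus\{0\}$ and $\mathbb O_i=\{j\in\mathcal N: i\in\mathbb N_j\}$. Follower $i$ is *pinned* if $0\in\mathbb I_i$.

## III. THE DISTRIBUTED MODEL PREDICTIVE CONTROLLER

### A. Local optimal control problem

A *plan* of follower $i$ at time $t$ consists of inputs $u(0),\dots,u(N_p-1)$ and the states $x(0),\dots,x(N_p)$ that they generate through (2) from $x(0)=x_i(t)$. Its errors are

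$$e(k)=y(k)-y_{\mathrm{des},i}(t+k),\qquad w(k)=u(k)-h_i(v(k)).$$

At time $t$, each follower has announced an *assumed* plan and computes an *optimal* plan. Their quantities are written $e_i^a(k|t)$, $e_i^*(k|t)$, and so on. For the leader, $e_0^a=0$.

**Problem $\mathcal F_i$:** At time $t$, minimize

$$J_i=\sum_k\Big[\|e(k)\|_{Q_i}+\|w(k)\|_{R_i}+\|e(k)-e_i^a(k|t)\|_{F_i}+\sum_{j\in\mathbb N_i}\|e(k)-e_j^a(k|t)\|_{G_i}\Big] \tag{5}$$

over the plans with inputs in $\mathcal U_i$ that satisfy

$$e(N_p)=\frac1{|\mathbb I_i|}\sum_{j\in\mathbb I_i}e_j^a(N_p|t),\qquad T(N_p)=h_i(v(N_p)). \tag{6}$$

The weights satisfy $R_i,F_i,G_i\ge0$. Moreover, $Q_i>0$ if $i$ is pinned and $Q_i=0$ otherwise. By compactness, a feasible problem has a minimizer.

**Remark 1.** This is problem (13)–(14) of [2] in error coordinates. An unpinned follower does not need the set point, since $e_i-e_j$ equals $y_i-y_j$ minus a known offset.

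### B. Algorithm

The first assumed plan of follower $i$ has the constant input $h_i(v_i(0))$. At each time $t=0,1,\dots$, every follower does the following.

1. It solves $\mathcal F_i$, choosing any minimizer.
2. It applies $u_i(t)=u_i^*(0|t)$.
3. It deletes the first step of the optimal plan and appends one cruising step. The result is its assumed plan for time $t+1$, which it sends to $\mathbb O_i$.

## IV. STABILITY ANALYSIS

We first show that the assumed plans are feasible from time $N$ on. Comparing them with the optimal plans gives an inequality for each vehicle, and summing that inequality over time gives the theorem.

### A. Analysis of the terminal constraint

***Assumption 1.*** For every $i\in\mathcal N$, $\ \emptyset\ne\mathbb I_i\subseteq\{0,\dots,i-1\}$.

***Assumption 2.*** For every $i\in\mathcal N$, $h_i(v_0)\in\mathcal U_i$, and $\mathcal F_i$ is feasible at $t=0,\dots,N-1$.

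Assumption 1 says that the topology is unidirectional and has a spanning tree rooted at the leader, as in [2, Assumption 1]. Assumption 2 combines admissibility of the equilibrium with the initial feasibility assumed in [2, Remark 8].

***Lemma 1.*** Under Assumptions 1 and 2, for all $t\ge N$ and $i\in\mathcal N$, the assumed plan is feasible for $\mathcal F_i$ and $e_i^*(N_p|t)=0$.

**Proof.** We show by induction on $t$ that the assumed plans at time $t$ exist and that $e_i^a(N_p|t)=0$ for all vehicles $i\le t$. At $t=0$ this equality concerns only the leader.

Suppose the claim holds at time $t$. By Assumption 1, (6) prescribes $e(N_p)=0$ for every follower $i\le t+1$. If $t<N$, all problems are feasible by Assumption 2. If $t\ge N$, each assumed plan consists of admissible steps followed by a cruising step that ends with zero error. The input of that step is $h_i(v_0)\in\mathcal U_i$, so the assumed plan is feasible.

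In both cases the optimal plans exist, and $e_i^*(N_p|t)=0$ for all followers $i\le t+1$. Cruising preserves zero error, so the claim holds at time $t+1$. ∎

### B. Analysis of a single vehicle

For a plan of follower $i$, let

$$c_i(k)=\|e(k)\|_{Q_i}+\|w(k)\|_{R_i}+|\mathbb N_i|\,\|e(k)\|_{G_i}.$$

This is the stage cost in (5) with the revision term removed and the neighbors' errors set to zero. Define the size of the assumed plan and the storage function by

$$S_i(t)=\sum_k\|e_i^a(k|t)\|_{F_i},\qquad V_i(t)=\sum_k\Big[c_i^a(k|t)+\frac{k+1}{N_p}\|e_i^a(k|t)\|_{F_i}\Big].$$

***Theorem 1.*** Under Assumptions 1 and 2, for all $t\ge N$ and $i\in\mathcal N$,

$$V_i(t+1)-V_i(t)\le-c_i^*(0|t)-\frac{S_i(t)}{N_p}+2D_i(t), \tag{7}$$

where $D_i(t)=\sum_{j\in\mathbb N_i}\sum_k\|e_j^a(k|t)\|_{G_i}$.

**Proof.** We omit the argument $(k|t)$. By the triangle inequality, setting the neighbors' errors to zero in (5) changes the cost of any plan by at most $D_i(t)$. By Lemma 1, the optimal plan costs no more than the assumed plan, whose revision term is zero. Hence

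$$\sum_k\big[c_i^*+\|e_i^*-e_i^a\|_{F_i}\big]\le\sum_kc_i^a+2D_i(t). \tag{8}$$

The next assumed plan is the optimal plan shifted by one step, and its appended step has $e=0$ and $w=0$ by Lemma 1. Therefore

$$\begin{aligned}
V_i(t+1)+c_i^*(0|t)&=\sum_k\Big[c_i^*+\frac k{N_p}\|e_i^*\|_{F_i}\Big]\\
&\le\sum_k\Big[c_i^*+\|e_i^*-e_i^a\|_{F_i}+\frac k{N_p}\|e_i^a\|_{F_i}\Big]\\
&\le V_i(t)-\frac{S_i(t)}{N_p}+2D_i(t).
\end{aligned}$$

The second line uses the triangle inequality and $k/N_p\le1$. The third uses (8). ∎

**Remark 2.** The coefficients $(k+1)/N_p$ never exceed one, so the revision penalty pays for any growth of the terms they multiply. Each shift lowers them by $1/N_p$, so the whole announced plan appears with a negative sign in (7). That plan is the only thing the vehicles behind can see.

### C. Sufficient condition for stability

***Assumption 3.*** There is $\varepsilon>0$ such that $F_i+G_i\ge\mathrm{diag}(\varepsilon,0)$ for every unpinned follower $i$.

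This holds, for example, if each unpinned follower has $F_i>0$ or $G_i>0$. A pinned follower has $Q_i>0$. An unpinned one has $|\mathbb N_i|\ge1$, and $\|z\|_{F_i}+\|z\|_{G_i}\ge\|z\|_{F_i+G_i}$. Hence there is $\mu>0$ such that, for all $i\in\mathcal N$ and $z=[z_1,z_2]^T$,

$$\|z\|_{Q_i}+|\mathbb N_i|\,\|z\|_{G_i}+\|z\|_{F_i}\ge\mu|z_1|. \tag{9}$$

***Theorem 2.*** Let Assumptions 1 and 3 hold, and suppose that for some $\kappa>0$,

$$G_j\le\kappa^2F_i\quad\text{for all }i\in\mathcal N,\ j\in\mathbb O_i. \tag{10}$$

In particular, (1) implies (10) with $\kappa=1$. The following statements hold for every choice of minimizers, with constants that depend only on the model, topology, horizon and weights.

(a) *Convergence.* Under Assumption 2, all problems remain feasible, and

$$\sum_{t\ge N}|e_i(t)|\le C\sum_{j=1}^iV_j(N),\qquad i\in\mathcal N. \tag{11}$$

Consequently (4) holds, and $x_i(t)-x_{\mathrm{des},i}(t)\to0$.

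(b) *Lyapunov stability from $t=0$.* Suppose that $N_p\ge3$ and that each $h_i(v_0)$ is interior to $\mathcal U_i$. If $\delta=\max_i|x_i(0)-x_{\mathrm{des},i}(0)|$ is small enough, then Assumption 2 holds, and

$$\sup_{t\ge0}|x_i(t)-x_{\mathrm{des},i}(t)|\le C'\delta,\qquad i\in\mathcal N.$$

**Proof of (a).** Feasibility is Lemma 1. Put $\sigma_i=\sum_{t\ge N}\big[c_i^*(0|t)+S_i(t)\big]\in[0,\infty]$. By (10), $D_i(t)\le\kappa\sum_{j\in\mathbb N_i}S_j(t)$. Summing (7) over time and using $V_i\ge0$ gives

$$\frac{\sigma_i}{N_p}\le V_i(N)+2\kappa\sum_{j\in\mathbb N_i}\sigma_j .$$

Only indices $j<i$ occur on the right. By induction on $i$, $\sigma_i$ is at most a constant times $\sum_{j\le i}V_j(N)$.

Both plans at time $t$ start with the error $e_i(t)$. By (9), $c_i^*(0|t)+S_i(t)$ is therefore at least $\mu$ times the absolute position error. The speed error is the difference quotient of the position error, so (11) follows. Finally, (3) gives $T_i(t)\to h_i(v_0)$. ∎

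**Proof of (b).** In view of (11), the task is to control the first $N$ steps. By (2) and (3), a state $x(k)$ corresponds bijectively to the three positions $s(k),s(k+1),s(k+2)$. A plan is thus described by its position errors at $k=0,\dots,N_p+2$. In error coordinates this correspondence is polynomial in both directions, is independent of $t$, and fixes zero. So the position errors are $O(\delta)$ exactly when the state and input errors are. Call such a plan *small*.

The assumed plans at $t=0$ are small. Suppose that they are small at some time $t<N$. The initial state of $\mathcal F_i$ prescribes the position errors at $k=0,1,2$, and (6) prescribes those at $k=N_p,N_p+1,N_p+2$. These indices are distinct because $N_p\ge3$, and the six values are $O(\delta)$. Setting all other position errors to zero gives a small plan. It is feasible for small $\delta$ because $h_i(v_0)$ is interior, and its cost is $O(\delta)$.

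The optimal cost is then $O(\delta)$ as well. By (5), the triangle inequality and (9), the optimal position errors at $k<N_p$ are $O(\delta)$. Hence the optimal plan is small, and so is the next assumed plan.

After $N$ such steps we have Assumption 2, state errors $O(\delta)$ for $t\le N$, and $V_i(N)=O(\delta)$. For $t\ge N$, (11) gives $e_i(t)=O(\delta)$ uniformly in $t$, and (3) gives the same bound for the torque error. ∎

**Remark 3.** Part (a) is the conclusion that the proof of [2, Theorem 5] addresses, namely convergence and stability once the terminal states have settled. Indeed, the right side of (11) tends to zero with the errors of the plans at time $N$. The extra hypotheses in (b) serve only to provide small feasible plans during the first $N$ steps.

**Remark 4.** Assumption 3 is implicit in [2], where strict decrease is deduced from positivity of the summed stage costs at $k=0$ [2, (53)]. Suppose that (1) holds and that Assumption 3 fails at an unpinned follower $i$. Then some $z\ne0$ has $F_iz=G_iz=0$, and (1) gives $G_jz=0$ for $j\in\mathbb O_i$. All those stage costs vanish when $e_i=z$, the other errors are zero, and every vehicle cruises.

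**Remark 5.** Condition (10) holds for some $\kappa$ whenever all $F_i$ are positive definite, however small they are. Also, part (a) uses optimality only in (8). It therefore holds for any solver that returns feasible plans which, for $t\ge N$, cost no more than the assumed ones, as in suboptimal MPC [9].

## V. EXAMPLES

*Example 1 (weights not covered by the earlier arguments).* The two-predecessor simulations in [2, Table II] use $F_i=10I_2$, and $G_j=5I_2$ for $j\ge2$. These weights satisfy (1). The proof in [2] needs

$$\sum_{j\in\mathbb O_i}\|z\|_{G_j}\le\|z\|_{F_i},$$

which for a vehicle with two listeners would mean $2\sqrt5\le\sqrt{10}$. Up to scaling, this is the counterexample in [3, Remark 3]. The weight conditions of [3] and [4] fail here as well. Assumption 3 and (10) hold, so Theorem 2 covers these weights.

*Example 2 (Assumption 3 cannot be dropped).* Take $N=2$, $\mathbb I_1=\{0\}$, $\mathbb I_2=\{1\}$, $N_p\ge4$, and interior equilibrium inputs. Let $Q_1=F_1=I_2$ and $G_2=\mathrm{diag}(0,1)$, and let all other weights be zero. These weights are allowed in [2] and satisfy (1).

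Start follower 1 at its desired state. Its only optimal plan has zero error, so it stays at the desired state. Start follower 2 cruising at speed $v_0$ with a small position error $\delta>0$. Its cost is $\sum_k|v(k)-v_0|$. This is at least $\delta/\Delta t$, because a feasible plan must remove the position error.

Consider the plan whose position error is $\delta$ for $k\le3$ and zero for $k\ge4$. It is feasible for small $\delta$ and attains the lower bound, so it is optimal. By (3), its first input is $h_2(v_0)$, which leaves the state error unchanged. Follower 2 may choose this minimizer at every step, and its position error then equals $\delta$ forever.

## VI. CONCLUSIONS

This paper has proved the stability theorem of [2] from one inequality for a single vehicle and an induction along the platoon. Under Assumptions 1–3, the tracking errors are summable for all weights satisfying (10), which includes the original condition (1). With a horizon of at least three steps and interior equilibrium inputs, the desired motion is also Lyapunov stable from the initial time.

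The induction relies on the absence of cycles, so it does not cover the bidirectional topologies of [3]. The constant in (11) may grow exponentially with the platoon length, and no claim is made about string stability. Bounds that are uniform in $N$ are a natural topic for further study.
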